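# Bayes minimax estimation under power priors and related priors for arbitrary spherically symmetric distributions with finite variance

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider estimation, under quadratic loss, of the location parameter $\theta\in\mathbb R^p$ of a spherically symmetric random vector $X$. Fourdrinier, Mezoued and Strawderman [9] proved that the generalized Bayes estimator for the prior $\|\theta\|^{-2k}$ is minimax for certain smooth unimodal densities, under conditions that force $p\ge7$ and $k\le(\sqrt{p-3}-1)/2$. We prove minimaxity for all $p\ge3$, all $0<k\le p/2-1$ and every spherically symmetric distribution with a finite second moment and no atom at its centre. The same conclusion holds for every positive, twice continuously differentiable prior $\pi(\|\theta\|^2)$ such that $-2t\pi'(t)/\pi(t)$ is nondecreasing with values in $(0,p-2]$ and $\Delta\pi/\pi$ is nondecreasing. The proof combines a Baranchik-type theorem involving a truncated second moment with a total positivity property of the sphere means of the prior.

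For a result valid for all these distributions, the bound $p/2-1$ is optimal up to a term asymptotic to $2/(p\log p)$. In large dimensions, neither monotonicity condition on the prior can be removed, even for superharmonic priors and unimodal densities.

**AMS 2000 subject classifications:** Primary 62C10, 62C20.

**Keywords and phrases:** Bayes estimators, minimax estimators, spherically symmetric distributions, quadratic loss, power priors, superharmonic priors, total positivity.

## Contents

1. Introduction
2. A minimaxity theorem with truncated moments
3. Generalized Bayes estimators and sphere means
4. Bayes minimax estimators
5. Examples
6. Concluding remarks

Appendix

References

## 1. Introduction

Let $p\ge3$ and let $X$ be spherically symmetric around an unknown $\theta\in\mathbb R^p$, that is,

$$X=\theta+R\,U, \tag{1.1}$$

where $U$ is uniform on the unit sphere and the radius $R$ is independent of $U$, with a known distribution. Throughout, we assume that

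$$P(R>0)=1\quad\text{and}\quad \mu_2=E[R^2]<\infty . \tag{1.2}$$

This covers every density $f(\|x-\theta\|^2)$ with a finite second moment. An estimator $\delta$ is judged by its quadratic risk $\mathcal R(\theta,\delta)=E_\theta[\|\delta(X)-\theta\|^2]$. It is classical that $X$ is minimax, with constant risk $\mu_2$. Thus $\delta$ is minimax if and only if $\mathcal R(\theta,\delta)\le\mu_2$ for all $\theta$.

For a spherical prior density $\pi(\|\theta\|^2)$, the generalized Bayes estimator is the posterior mean

$$\delta_\pi(x)=x-\frac{E[RU\,\pi(\|x-RU\|^2)]}{E[\pi(\|x-RU\|^2)]}. \tag{1.3}$$

We write $\delta_k$ for this estimator when the prior is

$$\|\theta\|^{-2k},\qquad k>0. \tag{1.4}$$

This prior is superharmonic exactly when $k\le p/2-1$. In that range, $\delta_k$ is minimax for normal $X$ by the results of Stein [15].

For other distributions, the published conditions depend on the shape of $f$, often through the ratio $F(t)/f(t)$, where $F(t)=\frac12\int_t^\infty f(u)\,du$. Maruyama [13] and Fourdrinier, Kortbi and Strawderman [6] treat classes of scale mixtures of normals. Fourdrinier and Strawderman [10] and Fourdrinier, Mezoued and Strawderman [8] treat superharmonic priors for subclasses of the class of Berger [2], in which $F/f$ is bounded away from zero. Maruyama and Takemura [14] obtain a closed form for $\delta_k$ when $k=p/2-1$ and verify its minimaxity for certain densities.

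The closest result to ours is Theorem 4.1 of Fourdrinier, Mezoued and Strawderman [9], which does not need the Berger class. It assumes that the density is unimodal and satisfies smoothness and decay conditions, that $F/f$ is nonincreasing, that $\mu_2$ and $\mu_{-2(k+1)}$ are finite, where $\mu_j=E[R^j]$, and that $0<k\le p/2-3$. It gives minimaxity of $\delta_k$ provided

$$p\,\frac{F(0)}{f(0)}\,\frac{\mu_{-2(k+1)}}{\mu_{-2k}}\,k\le p-2k-2
\quad\text{and}\quad
\frac{F(0)}{f(0)}\,k\,(p+2k-2)\le\frac{\mu_2}{p}\,(k+1)(p-2k-4). \tag{1.5}$$

In that setting $F(0)/f(0)\ge\mu_2/p$ (see Appendix A.4 of [9]). The second inequality in (1.5) therefore forces $k\le(\sqrt{p-3}-1)/2$.

In this paper, we show that $\delta_k$ is minimax on the whole superharmonic range $0<k\le p/2-1$, for every $p\ge3$, under (1.2) alone. The argument applies to a much larger class of priors. For $\pi$ positive and twice continuously differentiable on $(0,\infty)$, and for $t=\|\theta\|^2$, set

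$$\ell(t)=-\frac{2t\,\pi'(t)}{\pi(t)},\qquad
v(t)=-\frac{\Delta\pi(\|\theta\|^2)}{\pi(\|\theta\|^2)}=\frac{\ell(t)\,[p-2-\ell(t)]}{t}+2\,\ell'(t). \tag{1.6}$$

Our conditions are

- **(C1)** $\ell$ is nondecreasing and $0<\ell\le p-2$;
- **(C2)** $v$ is nonincreasing.

Monotonicity assumptions involving the Laplacian of the prior already occur in [10], together with conditions on $f$. Here no such conditions are needed. Superharmonicity alone is not enough, however: we will see that the prior $1+\|\theta\|^{2-p}$ can give a non-minimax estimator when $p$ is large.

Section 2 gives a sufficient condition for the minimaxity of shrinkage estimators. Section 3 establishes monotonicity properties of the posterior distribution given the radius. These are combined in Section 4 to prove the main theorem, whose sharpness is also discussed there. Section 5 contains examples and Section 6 some final comments. The counterexamples are constructed in the Appendix.

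## 2. A minimaxity theorem with truncated moments

We consider estimators of the form introduced by Baranchik [1],

$$\delta^\psi(X)=\left(1-\frac{\psi(\|X\|)}{\|X\|^2}\right)X . \tag{2.1}$$

The usual minimaxity conditions in the spherical case bound $\psi$ by a constant, typically a multiple of $\inf F/f$ or of $1/E[R^{-2}]$; see [2, 3, 4] and the review [5]. We use instead a bound that varies with $r=\|x\|$, through the truncated moment

$$\Lambda(r)=E[\min(R^2,r^2)].$$

Recall that the first coordinate $U_1$ of $U$ has variance $1/p$ and density proportional to $(1-u^2)^{(p-3)/2}$ on $(-1,1)$. Set

$$\gamma_p=P(U_1\le1/2),\qquad \kappa_3=2/5,\qquad \kappa_p=\gamma_p\quad(p\ge4).$$

Chebyshev's inequality gives $1-\gamma_p=\frac12P(U_1^2>1/4)<2/p$. Hence

$$\kappa_p>\frac{p-2}{p}\qquad\text{for all }p\ge3. \tag{2.2}$$

**Theorem 2.1.** *Let $X$ satisfy (1.1) and (1.2). Assume that $\psi$ is nondecreasing on $(0,\infty)$ and that $0\le\psi\le\kappa_p\Lambda$. Then, for every $\theta$,*

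$$\mathcal R(\theta,\delta^\psi)-\mu_2\le E_\theta\left[\frac{\psi(\|X\|)\,\{\psi(\|X\|)-\kappa_p\Lambda(\|X\|)\}}{\|X\|^2}\right]\le0 . \tag{2.3}$$

*In particular, $\delta^\psi$ is minimax.*

*Proof.* Let $H(r)=\Lambda(r)/r^2=E[\min(1,R^2/r^2)]$, which is nonincreasing and at most $1$. Let

$$D=\frac{2\,(X-\theta)\cdot X}{\|X\|^2}=1+\frac{R^2-\|\theta\|^2}{\|X\|^2}. \tag{2.4}$$

Given $R=s$, the distribution of $\|X\|$ is symmetric in $s$ and $\|\theta\|$. As $\|x\|^{-1}$ is superharmonic, it follows that $E_\theta[\|X\|^{-1}\mid R=s]\le1/\max(s,\|\theta\|)$, and so $E_\theta|D|\le2$. Also $\psi(r)\le\min(\mu_2,r^2)$. Thus all the expectations below are finite, and

$$\mathcal R(\theta,\delta^\psi)-\mu_2=E_\theta\left[\frac{\psi^2(\|X\|)}{\|X\|^2}-\psi(\|X\|)\,D\right]. \tag{2.5}$$

We have to show that $E_\theta[\psi(\|X\|)D]\ge\kappa_pE_\theta[\psi(\|X\|)H(\|X\|)]$. For $\theta=0$ this is clear, since $D=2$.

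For $\theta\ne0$, we reduce to step functions, in the spirit of Kubokawa's integral expression of a risk difference [12]. Write $\psi(r)=\int_0^\infty\mathbb 1\{\psi(r)>y\}\,dy$. Each set $\{\psi>y\}$ is empty or a half-line, and $\|X\|$ has no atom. Hence it suffices to prove that

$$E_\theta[D\,\mathbb 1\{\|X\|>c\}]\ge\kappa_p\,E_\theta[H(\|X\|)\,\mathbb 1\{\|X\|>c\}]\qquad\text{for all }c\ge0. \tag{2.6}$$

Dividing $\theta$, $R$ and $c$ by $\|\theta\|$, we may assume that $\theta=e_1=(1,0,\dots,0)$. Then $\|X\|^2=1+R^2+2RU_1$.

*The case $c\ge1$.* On $\{\|X\|>c\}$, (2.4) gives $D\ge\min(1,R^2)$. The function

$$q(s)=P(\|X\|>c\mid R=s)=P\left(U_1>\frac{c^2-1}{2s}-\frac s2\right)$$

is nondecreasing. By the covariance inequality, the left hand side of (2.6) is at least

$$E[\min(1,R^2)\,q(R)]\ge H(1)\,P(\|X\|>c)\ge E_\theta[H(\|X\|)\,\mathbb 1\{\|X\|>c\}].$$

As $\kappa_p\le1$, this proves (2.6).

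*The case $c<1$: the left hand side.* Let $J(s,c)=E_\theta[D\,\mathbb 1\{\|X\|>c\}\mid R=s]$. For fixed $s$, $D$ changes sign at most once, from $-$ to $+$, as $\|X\|$ increases. Therefore

$$J(s,c)\ge\min\{J(s,0),J(s,1)\}.$$

If $s\ge1$, then $D\ge1$. Hence $J(s,0)\ge1$ and $J(s,1)\ge P(U_1>-s/2)\ge\gamma_p$.

If $s<1$, write

$$D=s^2+(1-s^2)(1-\|X\|^{-2}). \tag{2.7}$$

The last factor is positive on $\{\|X\|>1\}=\{U_1>-s/2\}$, and it is at least $s^2/(1+s^2)$ on $\{U_1>0\}$. Thus

$$\frac{J(s,1)}{s^2}\ge P(U_1>-s/2)+\frac{1-s^2}{2(1+s^2)}\ge P(U_1>-s/2)+\frac{1-s}2\ge\gamma_p .$$

The last step holds because the density of $U_1$ is even and nonincreasing on $(0,1)$, so that

$$P(s/2\le U_1\le1/2)\le(1-s)\,P(0\le U_1\le1/2)\le(1-s)/2.$$

For $p\ge4$, superharmonicity gives $E_\theta[\|X\|^{-2}\mid R=s]\le1$, so that $J(s,0)\ge s^2$ by (2.7). For $p=3$, given $R=s$, the variable $\|X\|$ has density $r/(2s)$ on $(|1-s|,1+s)$. Hence

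$$E_\theta[\|X\|^{-2}\mid R=s]=\sum_{j\ge0}\frac{s^{2j}}{2j+1}\le1+\frac{s^2}{3(1-s^2)},$$

and (2.7) gives $J(s,0)\ge2s^2/3$. Since $\gamma_3=3/4$, integrating with respect to $s$ yields

$$E_\theta[D\,\mathbb 1\{\|X\|>c\}]\ge\begin{cases}\gamma_p\,H(1)&\text{if }p\ge4,\\[2pt] \frac23\,H(1)&\text{if }p=3.\end{cases} \tag{2.8}$$

*The case $c<1$: the right hand side.* If $p\ge4$, then $E_\theta[\|X\|^{-2}]\le1$. Hence $E_\theta[\min(1,\sigma^2/\|X\|^2)]\le\min(1,\sigma^2)$ for every $\sigma>0$. Integrating $\sigma$ with respect to the distribution of $R$ gives $E_\theta[H(\|X\|)]\le H(1)$. With (2.8), this proves (2.6).

If $p=3$, we write $1=\frac32r+(1-\frac32r)$ to get

$$\min(1,\sigma^2/r^2)\le\frac{3\sigma^2}{2r}+\left(1-\tfrac32r\right)_+ .$$

The left hand side is also at most $1$, and $E_\theta[\|X\|^{-1}]\le1$. Integrating as above, we obtain

$$E_\theta[H(\|X\|)]\le\tfrac32H(1)+E_\theta\left[\left(1-\tfrac32\|X\|\right)_+\right].$$

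Since $r(1-\frac32r)\le1/6$, the conditional density of $\|X\|$ shows that

$$E_\theta\left[\left(1-\tfrac32\|X\|\right)_+\,\Big|\,R=s\right]\le\frac{(\min(s,1)-1/3)_+}{12\,s}\le\frac{\min(1,s^2)}9 .$$

For $s\le1$, the last inequality follows from $4s^3-3s+1=(2s-1)^2(s+1)\ge0$. Therefore $E_\theta[H(\|X\|)]\le\frac{29}{18}H(1)\le\frac53H(1)$. With (2.8), this proves (2.6) for $\kappa_3=2/5$. □

**Remark 2.1.** For $p\ge4$, the constant $\kappa_p$ cannot be increased. Let $\kappa>\gamma_p$ and choose $\epsilon>0$ with $(1-\epsilon)\kappa>\gamma_p$. Let $R$ equal $1$ with probability $\epsilon$ and $\eta$ otherwise. The function $\psi=\kappa\epsilon\,\mathbb 1_{[1,\infty)}$ is nondecreasing and at most $\kappa\Lambda$.

Take $\|\theta\|=1+\eta$ and let $\eta\to0$. On $\{R=\eta\}$ we have $1\le\|X\|\le1+2\eta$ and $|D|\le2\eta$. On $\{R=1\}$ we have $D\le1$, and the conditional probability of $\{\|X\|\ge1\}$ tends to $\gamma_p$. The lower limit of (2.5) is thus at least $\kappa\epsilon^2[(1-\epsilon)\kappa-\gamma_p]>0$.

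## 3. Generalized Bayes estimators and sphere means

To apply Theorem 2.1 to $\delta_\pi$, we first fix the radius. For $r,s>0$, set

$$W=rs\,U_1,\qquad T=\|re_1-sU\|^2=r^2+s^2-2W,\qquad m(r,s)=E[\pi(T)].$$

Thus $m(r,s)$ is the mean of the prior over a sphere of radius $s$ whose centre has norm $r$. Let

$$E_{r,s}[\,\cdot\,]=\frac{E[\,\cdot\;\pi(T)]}{m(r,s)}$$

denote the posterior expectation given $X=re_1$ and $R=s$, and define

$$\phi(r,s)=E_{r,s}[W],\qquad\bar\ell(r,s)=E_{r,s}[\ell(T)],$$

and, for $r\ne s$, $\bar v(r,s)=E_{r,s}[v(T)]$. All these functions are symmetric in $(r,s)$. By rotational symmetry, the estimator (1.3) has the form (2.1), with

$$\psi_\pi(r)=\frac{E[m(r,R)\,\phi(r,R)]}{E[m(r,R)]}. \tag{3.1}$$

Lemma 3.2 below shows that both expectations are finite.

Condition (C1) is assumed throughout this section. It implies that $\pi$ is decreasing, that $t^{p/2-1}\pi(t)$ is nondecreasing and, by (1.6), that $v\ge0$. In particular, $\pi(t)\le\pi(1)(1+t^{1-p/2})$. We also have $T\ge2rs(1-U_1)$ and $E[(1-U_1)^{1-p/2}]<\infty$. By dominated convergence, $m$, $\phi$ and $\bar\ell$ are therefore continuous on $(0,\infty)^2$, including the diagonal $r=s$.

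Off the diagonal, $T\ge(r-s)^2>0$. There, $m$ and $\phi$ are twice continuously differentiable, up to the edge $s=0$, and we may differentiate under the expectation. For $r\ne s$, let

$$a(r,s)=-r\,\partial_r\log m(r,s),\qquad b(r,s)=-s\,\partial_s\log m(r,s).$$

Since $r\,\partial_rT=T+r^2-s^2$ and $s\,\partial_sT=T-r^2+s^2$, we have

$$a=\frac{\bar\ell}2+\frac{r^2-s^2}2\,E_{r,s}\left[\frac{\ell(T)}T\right],\qquad
b=\frac{\bar\ell}2-\frac{r^2-s^2}2\,E_{r,s}\left[\frac{\ell(T)}T\right]. \tag{3.2}$$

In particular, $a+b=\bar\ell$.

The first lemma records two standard consequences of the divergence theorem. They are Darboux's equation for sphere means and the passage from spheres to balls used in [4].

**Lemma 3.1.** *For $0<s<r$,*

$$\partial_s(s^{p-1}\partial_sm)=-s^{p-1}m\,\bar v \tag{3.3}$$

*and*

$$\partial_s(s^{p-2}m\,\phi)=s^{p-1}m\,a . \tag{3.4}$$

*Proof.* Write $\Pi(\theta)=\pi(\|\theta\|^2)$ and let $A_p$ be the area of the unit sphere. The closed ball of centre $re_1$ and radius $s$ does not contain $0$. The divergence theorem gives

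$$s^{p-1}\partial_sm(r,s)=\frac1{A_p}\int_{\|z\|\le s}\Delta\Pi(re_1-z)\,dz=-\int_0^s\sigma^{p-1}m(r,\sigma)\,\bar v(r,\sigma)\,d\sigma$$

and

$$s^{p-1}E[U_1\Pi(re_1-sU)]=-\frac1{A_p}\int_{\|z\|\le s}(\partial_1\Pi)(re_1-z)\,dz=-\int_0^s\sigma^{p-1}\partial_rm(r,\sigma)\,d\sigma .$$

Multiply the second identity by $r$ and differentiate both with respect to $s$. □

**Lemma 3.2.** *Under (C1), $m(r,s)$ is nonincreasing in $s$, $m(r,s)\le\pi(r^2)$, and*

$$0<\phi(r,s)\le\frac{p-2}p\,\min(r^2,s^2). \tag{3.5}$$

*For $\pi_0(t)=t^{1-p/2}$, the upper bound in (3.5) is attained and $m(r,s)=\max(r,s)^{2-p}$.*

*Proof.* For $s<r$, (3.3) and $v\ge0$ give $\partial_sm\le0$. For $s>r$, (3.2) gives $b\ge0$. The statements on $m$ follow by continuity, since $m(r,0)=\pi(r^2)$.

For $\pi_0$ we have $v=0$. For $s<r$, this gives $m=r^{2-p}$ and $a=p-2$, and then $\phi=(p-2)s^2/p$ by (3.4). The case $s\ge r$ follows by symmetry and continuity.

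For a general $\pi$, the ratio $\pi(T)/\pi_0(T)$ is nondecreasing in $T$, and hence nonincreasing in $W$. The covariance inequality, applied under the posterior associated with $\pi_0$, gives the upper bound in (3.5). Finally, $\phi>0$ because $W$ is symmetric about $0$ and $\pi(T)$ is strictly increasing in $W$. □

Lemma 3.2 will control the size of $\psi_\pi$. The next three lemmas will give its monotonicity.

**Lemma 3.3.** *Under (C1) and (C2), for fixed $s$ and on the range $r>s$, the function $\bar\ell(r,s)$ is nondecreasing in $r$ and the function $\bar v(r,s)$ is nonincreasing in $r$.*

*Proof.* Let $s<r_1<r_2$, and set $\alpha_i=(r_i-s)^2$ and $\beta_i=(r_i+s)^2$. Then $\alpha_1<\alpha_2$ and $\beta_1<\beta_2$. Under $E_{r_i,s}$, the density of $T$ is proportional to

$$\pi(t)\,[(t-\alpha_i)(\beta_i-t)]^{(p-3)/2}\,\mathbb 1_{(\alpha_i,\beta_i)}(t).$$

On the intersection of the two supports, $(t-\alpha_2)/(t-\alpha_1)$ and $(\beta_2-t)/(\beta_1-t)$ are positive and increasing. As $p\ge3$, the ratio of the second density to the first, with values in $[0,\infty]$, is nondecreasing on the union of the supports. Hence $T$ is stochastically larger under $E_{r_2,s}$, and the result follows from the monotonicity of $\ell$ and $v$. □

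The next lemma says that $m$ is totally positive of order two, in the terminology of Karlin [11]. Its proof uses a Wronskian, as in Sturm's comparison theorem.

**Lemma 3.4.** *Under (C1) and (C2), $\partial_rb\le0$ off the diagonal. Moreover, for $0<s_1<s_2$, the ratio $m(r,s_2)/m(r,s_1)$ is nondecreasing in $r\in(0,\infty)$.*

*Proof.* Let $r_1<r_2$ and $m_i(s)=m(r_i,s)$. For $0<s<r_1$, (3.3) and Lemma 3.3 give

$$\frac d{ds}\left[s^{p-1}(m_1m_2'-m_2m_1')\right]=s^{p-1}m_1m_2\,[\bar v(r_1,s)-\bar v(r_2,s)]\ge0 .$$

The expression being differentiated vanishes at $s=0$. Hence $m_2'/m_2\ge m_1'/m_1$, which shows that $\partial_r\partial_s\log m\ge0$ for $s<r$. By symmetry, the same holds for $s>r$. Thus $\partial_rb\le0$ and $\partial_sa\le0$ off the diagonal.

The diagonal needs separate attention, as $m$ may fail to be differentiable there. By (3.2), $a\ge\bar\ell/2$ for $s<r$ and $a\le\bar\ell/2$ for $s>r$. Since $\bar\ell$ is continuous, we get, for $s_1<r<s_2$,

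$$a(r,s_1)\ge\lim_{s\uparrow r}a(r,s)\ge\tfrac12\,\bar\ell(r,r)\ge\lim_{s\downarrow r}a(r,s)\ge a(r,s_2).$$

Therefore $a(r,s_1)\ge a(r,s_2)$ whenever $s_1<s_2$ and $r\notin\{s_1,s_2\}$. The continuous function $r\mapsto\log[m(r,s_2)/m(r,s_1)]$ has derivative $[a(r,s_1)-a(r,s_2)]/r\ge0$ outside these two points, so it is nondecreasing. □

**Lemma 3.5.** *Under (C1) and (C2), $\phi$ is nondecreasing in each variable on $(0,\infty)^2$.*

*Proof.* Since $\phi$ is symmetric and continuous, it suffices to prove that $\partial_r\phi\ge0$ and $\partial_s\phi\ge0$ for $0<s<r$.

Consider first $\partial_r\phi$. Equation (3.4) can be written as

$$s\,\partial_s\phi+(p-2-b)\,\phi=s^2a=s^2(\bar\ell-b).$$

Differentiating with respect to $r$ gives

$$s\,\partial_s\partial_r\phi+(p-2-b)\,\partial_r\phi=s^2\,\partial_r\bar\ell-(s^2-\phi)\,\partial_rb . \tag{3.6}$$

We have $\partial_r\bar\ell\ge0$ by Lemma 3.3, $\phi\le s^2$ by Lemma 3.2, and $\partial_rb\le0$ by Lemma 3.4. The right hand side of (3.6) is therefore nonnegative. Multiplying by $s^{p-3}m$, we obtain

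$$\partial_s\left(s^{p-2}m\,\partial_r\phi\right)\ge0 .$$

As $s^{p-2}m\,\partial_r\phi$ vanishes at $s=0$, it follows that $\partial_r\phi\ge0$.

Consider now $\partial_s\phi$. We have $s\,\partial_sW=W$ and $s\,\partial_s\log\pi(T)=-h(W)$, where

$$h(w)=\ell(r^2+s^2-2w)\,\frac{s^2-w}{r^2+s^2-2w},\qquad|w|\le rs .$$

Hence

$$s\,\partial_s\phi=\phi-\mathrm{Cov}_{r,s}(W,h(W))=\phi-E_{r,s}[(W-\phi)\{h(W)-h(\phi)\}]. \tag{3.7}$$

Since $s<r$, the fraction in $h$ is decreasing in $w$. By (C1), the other factor is positive and nonincreasing in $w$. Thus $h$ is nonnegative and nonincreasing on $[-rs,s^2]$, and it is nonpositive on $[s^2,rs]$. As $0<\phi\le s^2$, we have $(w-\phi)\{h(w)-h(\phi)\}\le0$ for all $w\in[-rs,rs]$. Then (3.7) gives $s\,\partial_s\phi\ge\phi>0$. □

## 4. Bayes minimax estimators

The two preceding sections lead to our main result.

**Theorem 4.1.** *Let $p\ge3$ and let $X$ have any spherically symmetric distribution (1.1) satisfying (1.2). Let $\pi$ be positive and twice continuously differentiable on $(0,\infty)$, and assume (C1) and (C2). Then, for every $\theta\in\mathbb R^p$,*

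$$\mathcal R(\theta,\delta_\pi)\le\mu_2-\left(\frac{p\,\kappa_p}{p-2}-1\right)E_\theta[\|\delta_\pi(X)-X\|^2]<\mu_2 . \tag{4.1}$$

*Thus $\delta_\pi$ dominates $X$ and is minimax. In particular, this holds for $\delta_k$ whenever $0<k\le p/2-1$.*

*Proof.* We check the hypotheses of Theorem 2.1 for the function $\psi_\pi$ in (3.1).

By Lemma 3.2, $m(r,s)$ is nonincreasing in $s$, while $\min(r^2,s^2)$ is nondecreasing in $s$. Hence (3.5) and the covariance inequality give

$$0<\psi_\pi(r)\le\frac{p-2}p\,\frac{E[m(r,R)\min(r^2,R^2)]}{E[m(r,R)]}\le\frac{p-2}p\,\Lambda(r). \tag{4.2}$$

Let $G$ be the distribution of $R$, and let $G_r$ be the probability measure proportional to $m(r,s)\,dG(s)$. For $r_1<r_2$, Lemma 3.4 shows that $dG_{r_2}/dG_{r_1}$ is nondecreasing. Thus $G_{r_2}$ is stochastically larger than $G_{r_1}$. Using Lemma 3.5 in each variable in turn, we get

$$\psi_\pi(r_1)=\int\phi(r_1,s)\,dG_{r_1}(s)\le\int\phi(r_2,s)\,dG_{r_1}(s)\le\int\phi(r_2,s)\,dG_{r_2}(s)=\psi_\pi(r_2).$$

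In view of (2.2) and (4.2), Theorem 2.1 applies. Inserting $\Lambda\ge p\,\psi_\pi/(p-2)$ into (2.3) gives the first inequality in (4.1), since $\|\delta_\pi(x)-x\|^2=\psi_\pi^2(\|x\|)/\|x\|^2$. The second follows from (2.2) and $\psi_\pi>0$.

Finally, the prior (1.4) has $\ell(t)=2k$ and $v(t)=2k(p-2-2k)/t$. It therefore satisfies (C1) and (C2) when $0<k\le p/2-1$. □

The next proposition shows that there is little room to relax the conditions on the prior if the sampling distribution is to remain arbitrary. Its proof is given in the Appendix. Set

$$\nu_p=\min\left\{\frac12,\ \frac{\log\{p/(p-2)\}}{\log(p/2)}\right\},$$

so that $\nu_p\sim2/(p\log p)$ as $p\to\infty$. Note that the prior (1.4) is locally integrable only for $k<p/2$.

**Proposition 4.1.** *In each of the following cases, there is a bounded, compactly supported, spherically symmetric density for which $\delta_\pi$ is not minimax.*

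*(a) $p\ge3$ and $\pi(t)=t^{-k}$, with $p/2-1+\nu_p\le k<p/2$.*

*(b) $p$ is sufficiently large and $\pi(t)=1+t^{1-p/2}$.*

*(c) $p$ is sufficiently large and $\pi(t)=1/\{1+(t/2)^{p/2-1}\}$.*

*In cases (b) and (c), the density can be chosen unimodal.*

**Remark 4.1.** The priors in (b) and (c) are superharmonic, and both satisfy $0<\ell<p-2$. In (b), $v=0$ and $\ell$ is decreasing, so the only hypothesis of Theorem 4.1 that fails is the monotonicity of $\ell$. In (c), $\ell=(p-2)(1-\pi)$ is increasing, so only (C2) fails.

## 5. Examples

Theorem 4.1 requires no calculation on the sampling distribution beyond (1.2). It applies, for instance, to Student distributions with more than two degrees of freedom, to all scale mixtures of normals with finite variance, to uniform distributions on balls and spheres, and to the non-unimodal Kotz densities $f(t)\propto t^j\exp(-t)$ with $j>0$.

**Example 1.** Consider the power priors with $f(t)\propto\exp(-t^\beta)$. Theorem 4.1 gives the range $0<k\le p/2-1$ for every $\beta>0$. Table 1 compares this with the bounds reported in Table 2 of [9]. Its last column is the value from which Proposition 4.1(a) gives non-minimaxity for some other density.

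TABLE 1. *Upper bounds on $k$*

| $p$ | [9], $\beta=5$ | [9], $\beta=2$ | [9], $\beta=1$ | Theorem 4.1 | $p/2-1+\nu_p$ |
|---|---|---|---|---|---|
| 7 | 0.150 | 0.227 | 0.500 | 2.5 | 2.769 |
| 10 | 0.158 | 0.275 | 0.822 | 4 | 4.139 |
| 15 | 0.136 | 0.277 | 1.232 | 6.5 | 6.571 |
| 20 | 0.115 | 0.259 | 1.561 | 9 | 9.046 |

**Example 2.** Let $\ell$ be any continuously differentiable, concave, nondecreasing function from $(0,\infty)$ into $(0,p-2]$, and let

$$\pi(t)=\exp\left(-\int_1^t\frac{\ell(u)}{2u}\,du\right).$$

The functions $\ell(t)/t$, $p-2-\ell(t)$ and $\ell'(t)$ are nonnegative and nonincreasing. By (1.6), (C2) holds, and Theorem 4.1 applies.

The choice $\ell(t)=\sum_i2k_i\,t/(c_i+t)$ gives the priors

$$\prod_{i=1}^n(c_i+\|\theta\|^2)^{-k_i},\qquad c_i\ge0,\quad k_i>0,\quad\sum_{i=1}^nk_i\le\frac p2-1 .$$

The case $n=1$ was treated in [10] for a restricted class of densities.

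**Example 3.** Suppose that a residual vector $X'$ is also observed and that $(X,X')$ has density $f(\|x-\theta\|^2+\|x'\|^2)$, with $f$ known and $E_\theta[\|X-\theta\|^2]<\infty$. This model is studied in [7] under further conditions on $f$.

The distribution of $X'$ does not depend on $\theta$, so the posterior mean given $(X,X')$ is the Bayes estimator of the conditional model given $X'$. That model satisfies (1.1) and (1.2) almost surely. Applying Theorem 4.1 conditionally shows that the posterior mean dominates $X$ for every such $f$ and every prior satisfying the hypotheses of the theorem.

## 6. Concluding remarks

For $p\ge3$, every superharmonic power prior, and more generally every prior satisfying (C1) and (C2), gives a minimax estimator for every spherically symmetric distribution satisfying (1.2). The ratio $F/f$ plays no role, because the Bayes estimator and the minimaxity condition are both compared with the same truncated moment $\Lambda$. The estimator itself still depends on the sampling distribution.

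Two questions are left open. We have not determined which exponents in the interval $p/2-1<k<p/2-1+\nu_p$ give minimaxity for all such distributions. Also, although neither monotonicity condition can simply be deleted, we do not have a characterization of the priors with this property.

## Appendix

### A.1. A criterion for non-minimaxity

The counterexamples are mixtures of two distributions with very different scales. In this appendix, $\pi$ is positive, continuous and nonincreasing on $(0,\infty)$, and $\Pi(\theta)=\pi(\|\theta\|^2)$ is locally integrable. Let $Y$ have a bounded spherically symmetric density supported in the unit ball. For $r=\|x\|>0$, set

$$\chi_Y(r)=\frac{E[(x\cdot Y)\,\Pi(x-Y)]}{\Pi(x)}=\frac{E[m(r,\|Y\|)\,\phi(r,\|Y\|)]}{\pi(r^2)}. \tag{A.1}$$

Pairing $Y$ with $-Y$ shows that $\chi_Y\ge0$.

**Lemma A.1.** *Assume that*

$$\chi_Y(1)^2>E[\chi_Y(\|e_1+Y\|)]. \tag{A.2}$$

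*Let $X-\theta$ be distributed as $Y$ with probability $\epsilon$ and as $\eta Y$ with probability $1-\epsilon$. Then $\mathcal R(e_1,\delta_\pi)>\mu_2$ for some $\epsilon,\eta\in(0,1)$.*

*Proof.* We have $\delta_\pi(x)=x-g_{\epsilon,\eta}(x)$, where

$$g_{\epsilon,\eta}(x)=\frac{(1-\epsilon)E[\eta Y\,\Pi(x-\eta Y)]+\epsilon E[Y\,\Pi(x-Y)]}{(1-\epsilon)E[\Pi(x-\eta Y)]+\epsilon E[\Pi(x-Y)]}$$

has norm at most $1$. Each expectation is continuous in $x$, being the convolution of a locally integrable function with a bounded function of compact support. As $\eta\to0$, $g_{\epsilon,\eta}$ converges locally uniformly on $\mathbb R^p\setminus\{0\}$ to

$$g_\epsilon(x)=\frac{\epsilon\,\chi_Y(\|x\|)}{1-\epsilon+\epsilon E[\Pi(x-Y)]/\Pi(x)}\;\frac x{\|x\|^2}.$$

By dominated convergence, $\mathcal R(e_1,\delta_\pi)-\mu_2$ tends to

$$d_\epsilon=(1-\epsilon)\|g_\epsilon(e_1)\|^2+\epsilon\,E[\|g_\epsilon(e_1+Y)\|^2-2\,Y\cdot g_\epsilon(e_1+Y)].$$

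Since $\|Y\|\le1$, (2.4) gives $2\,Y\cdot(e_1+Y)/\|e_1+Y\|^2\le1$. Therefore

$$d_\epsilon\ge(1-\epsilon)\|g_\epsilon(e_1)\|^2-\frac{\epsilon^2}{1-\epsilon}\,E[\chi_Y(\|e_1+Y\|)].$$

As $\epsilon\to0$, we have $\|g_\epsilon(e_1)\|/\epsilon\to\chi_Y(1)$. By (A.2), $d_\epsilon>0$ for small $\epsilon$. Fix such an $\epsilon$ and take $\eta$ small enough. □

The mixture in Lemma A.1 has a bounded, compactly supported density, which is unimodal if the density of $Y$ is. To prove Proposition 4.1, it remains to verify (A.2).

### A.2. Proof of Proposition 4.1(a)

Write $k=p/2-1+\nu$, with $\nu_p\le\nu<1$. Take $Y=SU$, where $S$ is independent of $U$ and uniform on $[1-\tau,1]$, with $0<\tau\le1/2$. By homogeneity,

$$\chi_Y(r)=E[S^2\chi(r/S)],\qquad\text{where}\quad\chi(r)=r^{2k+1}E[U_1(1+r^2-2rU_1)^{-k}]. \tag{A.3}$$

Let $\tilde U$ be uniform on the unit sphere of $\mathbb R^{p+2}$. Integration by parts gives $E[U_1h(U_1)]=E[h'(\tilde U_1)]/p$ for $h$ continuously differentiable on $[-1,1]$. Hence, for $r\ne1$,

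$$\chi(r)=\frac{2k}p\,r^{2k+2}L(r)=\frac{2k}p\,L(1/r),\qquad\text{where}\quad L(r)=E[(1+r^2-2r\tilde U_1)^{-k-1}].$$

As $2k+2>p$, the function $\|y\|^{-2k-2}$ is subharmonic on $\mathbb R^{p+2}\setminus\{0\}$. Thus $L$ is nondecreasing on $[0,1)$. It follows that $\chi$ is nondecreasing on $(0,1)$ and nonincreasing on $(1,\infty)$, with a common limit $\chi^*\in(0,\infty]$ at $1$. By Fatou's lemma, $\chi^*\ge(2k/p)\,L(1)$.

The variable $(1-\tilde U_1)/2$ has a beta distribution with both parameters equal to $(p+1)/2$. Hence $L(1)=\infty$ if $\nu\ge1/2$. If $\nu<1/2$, the duplication formula gives

$$L(1)=\frac{\Gamma(p/2+1)}{\Gamma(p/2+1-\nu)}\;\frac{\Gamma(1-2\nu)}{\Gamma(1-\nu)}\ge\left(\frac p2\right)^\nu\ge\frac p{p-2}.$$

The first inequality holds because $\Gamma$ is log-convex, and decreasing on $(0,1]$. The second holds because $\nu_p\le\nu<1/2$. As $2k>p-2$, we obtain $\chi^*>1$ in both cases.

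By (A.3), $\chi_Y(1)\to\chi^*$ as $\tau\to0$. If $\chi^*<\infty$, then $\chi_Y\le\chi^*<(\chi^*)^2$, and (A.2) holds for small $\tau$.

If $\chi^*=\infty$, it suffices to bound the right hand side of (A.2) uniformly in $\tau$. The density of $U_1$ is bounded, so the density of $\|e_1+sU\|$ is bounded by a constant $C$ that does not depend on $s\in[1/2,1]$. Therefore

$$E[\chi_Y(\|e_1+Y\|)]\le C\int_0^2\chi_Y(r)\,dr\le C\int_0^4\chi(r)\,dr .$$

The last integral is finite. Indeed, $\chi$ is bounded on $(0,1/2]$, and $\chi(\|x\|)\le\|x\|^{2k+1}E[\|x-U\|^{-2k}]$, which is locally integrable on $\mathbb R^p$ because $2k<p$. □

### A.3. Proof of Proposition 4.1(b) and (c)

Take $Y$ uniform on the unit ball. We use the standard facts that, for $0<u<1$,

$$P(\|Y\|^2\le u)=u^{p/2}\qquad\text{and}\qquad P(Y_1>u)\le\exp(-pu^2/2), \tag{A.4}$$

and that $\sqrt p\,Y_1$ is asymptotically standard normal. By (A.4), for fixed $d>0$, the probability that $|\,\|e_1+Y\|^2-2\,|>d$ is exponentially small in $p$.

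*Case (b).* The constant term of the prior contributes nothing to the numerator of (A.1). The formulas for $\pi_0$ in Lemma 3.2, together with $E[\|Y\|^2]=p/(p+2)$, give

$$\chi_Y(1)=\frac{p-2}{2(p+2)}\qquad\text{and}\qquad\chi_Y(r)\le\frac1{1+r^{p-2}}.$$

As $p\to\infty$, the left hand side of (A.2) tends to $1/4$ and its right hand side tends to $0$.

*Case (c).* Since $\pi(1)\le1$, symmetry gives

$$\chi_Y(1)\ge E\left[(Y_1)_+\left\{\pi(1+\|Y\|^2-2Y_1)-\pi(1+\|Y\|^2+2Y_1)\right\}\right],$$

and the integrand is nonnegative. The probability of the event $\{Y_1\ge p^{-1/2},\ \|Y\|^2\ge1-p^{-1/2}\}$ has a positive limit. On this event, the difference in braces is at least $\pi(2-2p^{-1/2})-\pi(2+p^{-1/2})$, which tends to $1$. Hence there is $c_0>0$ such that

$$\chi_Y(1)^2\ge c_0/p\qquad\text{for all large }p. \tag{A.5}$$

The prior satisfies (C1), so Lemma 3.2 and (A.1) give

$$\chi_Y(r)\le\frac{E[\Pi(re_1-Y)]}{\pi(r^2)}\le1. \tag{A.6}$$

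Let $0<d\le1/4$ and $|r^2-2|\le d$. If $\|Y\|^2\ge3/4$ and $Y_1\le1/12$, then $\|re_1-Y\|^2\ge9/4$. By (A.4),

$$E[\Pi(re_1-Y)]\le(8/9)^{p/2-1}+(3/4)^{p/2}+\exp(-p/288)\le4\exp(-p/288).$$

Also $1/\pi(r^2)\le2\exp(dp/4)$. Taking $d=1/144$, we obtain $\chi_Y(r)\le8\exp(-p/576)$ whenever $|r^2-2|\le d$.

For all other $r$ we have $\chi_Y(r)\le1$ by (A.6), and $\|e_1+Y\|$ takes such values with exponentially small probability. The right hand side of (A.2) is therefore exponentially small in $p$. Comparing with (A.5) proves (A.2) for all large $p$. □
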